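# On Short Exchange Sequences for Cone Projection and the Diameter of Polyhedra

Claude

*Autonomous unpublished manuscript*

## Abstract

Ujvári's algorithm projects a vector onto a finitely generated cone of dimension $r$ by solving a sequence of $r$-dimensional linear complementarity problems. We prove that the entering columns can always be chosen so that $r^{O(\sqrt{\log r\,\log\log r})}$ such problems suffice. The proof applies to a general class of exchange methods. In particular, it bounds the diameter of a pointed $d$-dimensional polyhedron with $n\ge d+2$ facets, and the length of a shortest monotone path to an optimal vertex, by $(n-d)^{O(\sqrt{\log d\,\log\log d})}$. In the Kalai–Kleitman bound and its refinements the exponent has order $\log d$. Our results assert the existence of short sequences, and do not give an efficient rule for finding them.

**Keywords:** projection map, finitely generated cone, pivot rule, diameter of polyhedra

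## 1 Introduction

Many finite methods of optimization keep a small set of columns and improve it by admitting one new column at a time. The number of steps depends on which columns are admitted, and a basic question is how small it can be made. We study this question for an algorithm of Ujvári [16], who asked how many subproblems his method has to solve. Our bound also holds for the simplex method.

Let $A$ be a real matrix of rank $r$ with columns $a_j$, let $K=\{Ax:x\ge0\}$, and let $p_K(y)$ be the point of $K$ nearest to $y$. For a set $B$ of column indices, let $p_B$ be the projection of $y$ onto the cone generated by these columns. Column $j$ is *improving* if $a_j^T(p_B-y)<0$. The algorithm of [16] keeps a basis $B$ of $A$, computes $p_B$ from a linear complementarity problem (LCP) of dimension $r$, and exchanges an improving column into $B$. It stops when there is none, and then $p_B=p_K(y)$.

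In [16] the entering column minimizes $a_j^T(p_B-y)$. Here any improving column may enter. For the related methods of Wolfe [17] and of Lawson and Hanson [9], standard entering rules can take exponentially many steps, as shown by De Loera, Haddock and Rademacher [3] and by Disser and Mosis [4].

For the simplex method, the question about the best entering sequence is the monotone form of the diameter problem. The polynomial Hirsch conjecture asserts that the graph of a $d$-dimensional polyhedron with $n$ facets has diameter polynomial in $n$ and $d$. The original Hirsch bound $n-d$ fails even for polytopes [12]. Kalai and Kleitman [7] proved the upper bound $n^{\log d+2}$, and Kalai [6] gave a quasi-polynomial bound for monotone paths. (Logarithms are to base 2.) Todd [15] obtained $(n-d)^{\log d}$, and Sukegawa [14] obtained $(n-d)^{\log O(d/\log d)}$. All these diameter bounds have exponent $(1+o(1))\log d$. Larman's bound [8] is linear in $n$ but exponential in $d$. The recent strongly polynomial algorithms for linear programming (see [10]) do not follow edges of the polyhedron.

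The following definition isolates what we use about these methods. It is a directed variant of the connected layer families of [5]; see also [13]. A *descent system* consists of a finite set $E$, a nonempty family $X$ of subsets of $E$ called *states*, a function $f:X\to\mathbb R$, and a set of arcs $u\to v$ between states, such that

- **(D1)** $u\to v$ implies $f(v)<f(u)$;
- **(D2)** if $u,v\in X$ and $f(v)<f(u)$, then there is an arc $u\to u'$ with $u\cap v\subseteq u'$.

Put $\lambda(t)=\sqrt{\log t\,\log\log t}$ for $t\ge4$, and $\lambda(t)=\lambda(4)$ for $t<4$. Our main result is the following.

**Theorem 1.1.** *There is an absolute constant $c$ with the following properties.*

a) *Consider a descent system with $|E|\le n$, where $n\ge2$, whose states have at most $d$ elements. From every state there is a directed path of length at most $n^{c\lambda(d)}$ to a minimizer of $f$.*

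b) *Let $A$ have rank $r\ge2$. For every $y$ and every starting basis, improving columns can be chosen so that Ujvári's algorithm finds $p_K(y)$ after solving at most $r^{c\lambda(r)}$ LCPs.*

c) *For input vectors spanning a space of dimension $r\ge2$, the methods of Lawson–Hanson and of Wolfe admit insertion sequences that terminate after at most $r^{c\lambda(r)}$ major cycles.*

d) *Let $\Pi$ be a pointed $d$-dimensional polyhedron with $n\ge d+2$ facets, and let a linear function be bounded below on $\Pi$. From every vertex there is a strictly decreasing edge path of length at most $(n-d)^{c\lambda(d)}$ to a minimizing vertex. The diameter of $\Pi$ satisfies the same bound.*

For $n$ polynomial in $d$, part d) lowers the diameter bound from $2^{O(\log^2d)}$ to $2^{O(\log^{3/2}d\,\sqrt{\log\log d})}$. To our knowledge, it is the first general bound of the form $n^{o(\log d)}$. The constant $c$ is large, so the improvement is asymptotic.

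The Kalai–Kleitman argument finds one facet near both ends of a long path, passes to that facet, and repeats this up to $d$ times. We pass to many facets at once, and use random samples to measure how many are available. Testing a set family against random samples is familiar from the sunflower bound of [1] and from [11], although we use no result of those papers.

Section 2 proves part a). Section 3 derives parts b) and c), and Section 4 treats polyhedra.

## 2 Proof of the general bound

We prove four lemmas and two propositions, and then deduce part a). We may assume $1\le d\le n$. Let $k$ be the least integer with $k\ge k_0$ and $k^2\ge10\log k\,\log d$, and put
$$M=2^k,\qquad \alpha=k^5 .$$
Here $k_0$ is an absolute constant. Finitely many inequalities below involve only $k$ and hold for all large $k$. We choose $k_0$ so that they are all valid. Note that $k=O(\lambda(d))$, and hence $k=O(\log n)$.

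Replace every element by $M$ copies, both in $E$ and in the states. This gives a descent system with the same directed graph, in which
$$|E|\le Mn,\qquad |u|\le Md,\qquad |u\,\triangle\, v|\ge M\quad(u,v\in X,\ u\ne v).\tag{1}$$

For $\sigma\subseteq E$ let $X_\sigma$ be the set of states containing $\sigma$. A *$\sigma$-path* is a directed path within $X_\sigma$. A state is *$\sigma$-optimal* if it minimizes $f$ on $X_\sigma$. By (D2), every other state of $X_\sigma$ has an arc to a state of $X_\sigma$.

A *ball* is a triple $Q=(\sigma,u,\rho)$, where $u\in X_\sigma$ and the *radius* $\rho$ is a nonnegative integer. We write $\sigma(Q)=\sigma$. Let $S(Q)$ be the set of states reachable from $u$ by $\sigma$-paths of length at most $\rho$. The ball is *hard* if $S(Q)$ contains no $\sigma$-optimal state. Define
$$\mathcal C(Q)=\{\tau:\ \tau\subseteq v\setminus\sigma\text{ for some }v\in S(Q)\},\qquad V(Q)=\bigcup_{\tau\in\mathcal C(Q)}\tau .$$
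The family $\mathcal C(Q)$ is closed under taking subsets.

Write $Q'\preceq Q$ if $\sigma(Q')\supseteq\sigma(Q)$ and $S(Q')\subseteq S(Q)$. This relation is transitive, and
$$Q'\preceq Q\quad\text{implies}\quad \mathcal C(Q')\subseteq\mathcal C(Q),\quad \sigma(Q')\setminus\sigma(Q)\in\mathcal C(Q).\tag{2}$$

**Lemma 2.1.** *A hard ball $Q$ of positive radius satisfies $|V(Q)|\ge M$.*

*Proof.* Let $Q=(\sigma,u,\rho)$. There is an arc $u\to v$ within $X_\sigma$, and $u\triangle v\subseteq V(Q)$. Now use (1). $\square$

The next lemma is a form of the step used in [6] and [7]. It allows a whole set $\tau$ to be fixed at the cost of fixing one element.

**Lemma 2.2.** *Let $R=(\sigma,u,\rho)$ be hard, and let $T\ge1$ be an integer with $\rho\ge2T+1$. There are hard balls $Q_1,Q_2\preceq R$ of radius $T$, with $\sigma(Q_1)=\sigma(Q_2)=\sigma$, such that for every $\tau\in\mathcal C(Q_1)\cap\mathcal C(Q_2)$ there is a hard ball*
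$$(\sigma\cup\tau,\ u',\ \rho-2T-1)\preceq R .$$

*Proof.* Let $v$ minimize $f$ on $S(\sigma,u,\rho-T)$. Put $Q_1=(\sigma,u,T)$ and $Q_2=(\sigma,v,T)$. Their states lie in $S(R)$, so both are hard.

Given $\tau$, choose $u'\in S(Q_1)$ and $v'\in S(Q_2)$ containing $\sigma\cup\tau$. By (D1), $f(v')\le f(v)$.

Let $w\in S(\sigma\cup\tau,u',\rho-2T-1)$. Then $w\in S(\sigma,u,\rho-T-1)\subseteq S(R)$. As $w$ is not $\sigma$-optimal, it has an arc to some $w'\in S(\sigma,u,\rho-T)$. Therefore
$$f(w)>f(w')\ge f(v)\ge f(v'),$$
and $w$ is not $(\sigma\cup\tau)$-optimal. $\square$

Until the end of Proposition 2.2, fix a hard ball $P$ of positive radius and put $V=V(P)$. A *sample of length $N$* is a sequence $z=(z_1,\dots,z_N)$ of independent uniform elements of $V$. For $Q\preceq P$ let
$$\operatorname{cov}_{Q,j}(z)=\max_{\tau_1,\dots,\tau_j\in\mathcal C(Q)}\bigl|\{z_1,\dots,z_N\}\cap(\tau_1\cup\dots\cup\tau_j)\bigr| .$$
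Repeated values are counted once. Changing one entry of $z$ changes this number by at most 1.

We use the following inequalities of Boucheron, Lugosi and Massart [2]. Let $F\ge0$ be a function of independent random variables $z_1,\dots,z_N$. Suppose there are functions $F_m$, not depending on $z_m$, such that $0\le F-F_m\le1$ and $\sum_m(F-F_m)\le F$. Then for $t>0$,
$$\Pr(F\ge\mathbb EF+t)\le e^{-t^2/(2\mathbb EF+2t/3)},\qquad \Pr(F\le\mathbb EF-t)\le e^{-t^2/(2\mathbb EF)} .$$

**Lemma 2.3.** *Let $F=\operatorname{cov}_{Q,j}(z)$ for a sample $z$, and let $\mu>0$ satisfy $\mathbb EF\le\mu$. Each of the events $F\ge\mathbb EF+\mu/24$ and $F\le\mathbb EF-\mu/24$ has probability at most $e^{-\mu/1200}$.*

*Proof.* Let $F_m$ be the same maximum with the $m$-th entry omitted. Then $0\le F-F_m\le1$. Choose $F$ positions carrying the values counted by an optimal choice of $\tau_1,\dots,\tau_j$. Outside these positions $F_m=F$, so $\sum_m(F-F_m)\le F$. Apply the inequalities above with $t=\mu/24$. $\square$

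For integers $i,\ell\ge0$ put $N_i=M^{i+1}$, and let $e_Q(i,\ell)$ be the expectation of $\operatorname{cov}_{Q,2^\ell}$ on a sample of length $N_i$. Our potential is
$$\Phi(Q)=\sum_{i,\ell\ge0}w(i,\ell)\,e_Q(i,\ell),\qquad w(i,\ell)=\Bigl(\frac{\alpha}{M}\Bigr)^i2^{-\ell/4}.$$
The terms that matter have their indices in
$$\Lambda=\{(i,\ell):\ i\in I,\ 0\le \ell\le24k\},\qquad I=\{i\ge0:\ \alpha^i\le M^3\}.$$
We have $|I|\le3k+1$ and $|\Lambda|\le100k^2$.

**Lemma 2.4.** *For every $Q\preceq P$,*
$$\frac{M^{3/4}}2\cdot\frac{|V(Q)|}{|V|}\le\Phi(Q)\le25M^2 .$$
*The terms of $\Phi(Q)$ with $(i,\ell)\notin\Lambda$ have sum at most 1.*

*Proof.* Put $\eta=10\log k/k$. Then $\eta\le1/8$, $M^\eta=\alpha^2$, and $d^\eta\le M$ by the choice of $k$. By (1) and the inequality $\min\{1,t\}\le t^\eta$,
$$e_Q(i,\ell)\le\min\{M^{i+1},2^\ell Md\}\le M^{i+1}(2^\ell dM^{-i})^\eta\le M^{i+2}\alpha^{-2i}2^{\ell/8}.$$
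Hence
$$w(i,\ell)e_Q(i,\ell)\le M^2\alpha^{-i}2^{-\ell/8}.$$
Since $\sum_i\alpha^{-i}\le2$ and $\sum_\ell2^{-\ell/8}\le12.5$, the upper bound follows. Outside $\Lambda$ we have $\alpha^{-i}<M^{-3}$ or $2^{-\ell/8}<M^{-3}$. These terms therefore sum to at most $50/M\le1$.

For the lower bound take the term $(i,\ell)=(0,k)$, of weight $M^{-1/4}$. Using $M$ singletons, we can cover all values of a sample of length $M$ that lie in $V(Q)$. By Lemma 2.1, $M\le|V|$. So a given element of $V$ occurs in the sample with probability at least $1-e^{-M/|V|}\ge M/(2|V|)$. $\square$

The following proposition is the main step. It lowers the potential by a constant factor while dividing the radius by $M^{50}=d^{o(1)}$.

**Proposition 2.1.** *Let $T\ge1$ be an integer. Let $Q\preceq P$ be a hard ball of radius at least $M^{50}T$ with $\Phi(Q)\ge M^{1/4}/2$. Then there is a hard ball $Q'\preceq Q$ of radius $T$ with $\Phi(Q')\le0.9\,\Phi(Q)$.*

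*Proof.* Write $\Phi=\Phi(Q)$. Suppose that every hard ball $Q'\preceq Q$ of radius $T$ has $\Phi(Q')>0.9\,\Phi$. We will construct a single member of $\mathcal C(Q)$ that covers more of a sample than the value of $\Phi$ allows.

For $i\in I$ put
$$g_i=\frac{\Phi}{500k^2}\Bigl(\frac M\alpha\Bigr)^i,\qquad b_i=\lceil g_iM^{-48}\rceil,\qquad t_i=\Bigl\lfloor\frac{g_i}{k^2b_i}\Bigr\rfloor .$$
Since $k$ is large, $g_i\ge g_0\ge M^{1/5}$. It follows that $b_i\le g_i(M^{-48}+M^{-1/5})\le g_i/(2k^2)$. Also, $N_i/g_i=M\alpha^i/g_0\le M^4$. Consequently,
$$\frac{N_i}{b_i}\le M^{52},\qquad 1\le t_i\le M^{48},\qquad \frac{g_i}{2k^2}\le t_ib_i\le\frac{g_i}{k^2}.\tag{3}$$

*Step 1: two small balls overlap at some scale.* Let $Q_1,Q_2\preceq Q$ be hard balls of radius $T$. We claim that for some $(i,\ell)\in\Lambda$,
$$e_{Q_1}(i,\ell)+e_{Q_2}(i,\ell)\ge\tfrac54\mu+g_i,\qquad\text{where }\mu=e_Q(i,\ell+1).\tag{4}$$

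Multiply both sides by $w(i,\ell)$ and sum over $\Lambda$. By our assumption and Lemma 2.4, the left sides contribute at least $1.8\,\Phi-2$. Since $w(i,\ell)=2^{1/4}w(i,\ell+1)$, the right sides contribute at most
$$\tfrac54\,2^{1/4}\Phi+|\Lambda|\frac{\Phi}{500k^2}\le1.7\,\Phi .$$
As $\Phi>20$, the claim follows.

By (2), both expectations on the left of (4) are at most $\mu$. Thus (4) also implies $\mu\ge g_i$.

*Step 2: a procedure.* For each $i\in I$ draw $M$ samples of length $N_i$, called the samples of *level $i$*. All samples are independent. A sample of level $i$ is *exhausted* after it has been used $t_i$ times.

We maintain a hard ball $R\preceq Q$, initially $R=Q$. One round consists of the following operations.

1. Apply Lemma 2.2 to $R$ to get $Q_1,Q_2$. Choose $(i,\ell)\in\Lambda$ satisfying (4), and put $j=2^\ell$. Let $z$ be the first sample of level $i$ that is not exhausted.
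2. Stop with *failure* unless
$$\operatorname{cov}_{Q_a,j}(z)\ge e_{Q_a}(i,\ell)-\mu/12\quad(a=1,2)\tag{5}$$
and
$$\operatorname{cov}_{Q,2j}(z)\le\mu+\mu/12 .\tag{6}$$
3. Select $b_i$ positions of $z$ whose values are distinct and form a set $\tau\in\mathcal C(Q_1)\cap\mathcal C(Q_2)$. Replace $R$ by the ball that Lemma 2.2 gives for $\tau$.

We stop with *success* as soon as all samples of some level are exhausted.

All choices follow rules fixed in advance. The objects $Q_1,Q_2,i,\ell$ depend only on $R$. The selected positions depend only on $R$ and $z$. The new ball depends only on $R$ and $\tau$.

We check that the selection in item 3 is possible. Let $U_a$ be a set of sample values attaining $\operatorname{cov}_{Q_a,j}(z)$. By (2), $U_1\cup U_2$ is covered by $2j$ members of $\mathcal C(Q)$. Hence (4), (5) and (6) give
$$|U_1\cap U_2|=|U_1|+|U_2|-|U_1\cup U_2|\ge g_i .$$
The set $U_1\cap U_2$ is covered by $j^2\le M^{48}$ sets of the form $\tau_1\cap\tau_2$ with $\tau_a\in\mathcal C(Q_a)$. One of them contains at least $b_i$ of its elements, as required.

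There are at most $\sum_{i\in I}Mt_i\le(3k+1)M^{49}$ rounds. Each reduces the radius by $2T+1\le3T$. Since $3(3k+1)\le M$, Lemma 2.2 is applicable in every round.

*Step 3: success has probability at least $1/2$.* Fix one of the samples $z$, of level $i$.

Condition (6) concerns the fixed ball $Q$. It is tested only for those $\ell\le24k$ with $e_Q(i,\ell+1)\ge g_i$. By Lemma 2.3, the probability that it ever fails on $z$ is at most $(24k+1)e^{-g_i/1200}$.

In (5), the balls $Q_a$ may depend on earlier selections from $z$, so we sum over these selections. Fix $0\le s<t_i$ and sets $J_1,\dots,J_s$ of $b_i$ positions each. Let $J$ be their union. Condition on all other samples and on the entries of $z$ in $J$.

Consider the outcomes in which the first $s$ rounds using $z$ select $J_1,\dots,J_s$, and a further round uses $z$. If there are none, there is nothing to estimate. Otherwise the run up to that further round is the same in all of them, because $z$ has influenced it only through the selected values. In particular, the objects $Q_1,Q_2,\ell,\mu$ of that round are determined by the conditioning and by $J_1,\dots,J_s$.

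Obtain $z'$ from $z$ by redrawing the entries in $J$ independently. Under our conditioning, $z'$ is a sample of length $N_i$. By (3),
$$|J|\le g_i/k^2\le\mu/24 .$$
If $z$ violates (5) for $Q_a$, then
$$\operatorname{cov}_{Q_a,j}(z')\le e_{Q_a}(i,\ell)-\mu/24 .$$
By Lemma 2.3, this has conditional probability at most $e^{-\mu/1200}\le e^{-g_i/1200}$. So the probability that $J_1,\dots,J_s$ are selected and (5) fails at the next use of $z$ is at most $2e^{-g_i/1200}$.

By (3), the number of lists $(J_1,\dots,J_s)$ with $s<t_i$ is at most
$$t_i\,(eN_i/b_i)^{b_it_i}\le M^{48}M^{53g_i/k^2}=M^{48}2^{53g_i/k}\le M^{48}e^{g_i/2400}.$$
There are at most $(3k+1)M$ samples, and $g_i\ge M^{1/5}$. The total probability of failure is therefore at most
$$M^{50}\exp(-M^{1/5}/2400)\le\tfrac12 .$$

*Step 4: the contradiction.* Let $z^{(i)}$ be the concatenation of the $M$ samples of level $i$. It is a sample of length $N_{i+1}$. The nonnegative random variable
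$$Y=\sum_{i\in I}w(i+1,0)\operatorname{cov}_{Q,1}(z^{(i)})$$
satisfies $\mathbb EY\le\Phi$, since its expectation is a partial sum of the series defining $\Phi$.

Suppose the procedure succeeds by exhausting level $i$. The sets $\tau$ selected in different rounds are disjoint, because each avoids the current set $\sigma(R)$ and is then added to it. By (2), their union belongs to $\mathcal C(Q)$. It contains at least $Mt_ib_i$ distinct values of $z^{(i)}$. Thus, by (3),
$$Y\ge\Bigl(\frac\alpha M\Bigr)^{i+1}M\,\frac{g_i}{2k^2}=\frac{\alpha\Phi}{1000k^4}=\frac{k\Phi}{1000}.$$
Step 3 now gives $\Phi\ge\mathbb EY\ge k\Phi/2000$, which is impossible for $k>2000$. $\square$

**Proposition 2.2.** *Let $T\ge1$ be an integer, and let the hard ball $P$ have radius at least $M^{600k}T$. Then there is a hard ball $Q$ of radius at least $T$ with*
$$|V(Q)|<M^{-1/2}|V(P)| .$$

*Proof.* Starting from $P$, apply Proposition 2.1 as long as the potential is at least $M^{1/4}/2$. In the $s$-th application ask for a ball of radius $M^{50(12k-s)}T$. After $12k$ applications the potential would be at most
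$$25M^2\,0.9^{12k}\le25M^{1/5}<M^{1/4}/2 .$$
So at most $12k$ applications give a hard ball $Q\preceq P$ of radius at least $T$ with $\Phi(Q)<M^{1/4}/2$. The lower bound in Lemma 2.4 finishes the proof. $\square$

*Proof of part a) in Theorem 1.1.* Let $u$ be a state, and put $h=\lceil2\log n/k\rceil$. Suppose that the ball $(\emptyset,u,M^{600kh})$ is hard. Apply Proposition 2.2 $h$ times, each time taking the ball just obtained as the new $P$. We arrive at a hard ball $Q$ of positive radius with
$$|V(Q)|<M^{-h/2}Mn\le M,$$
contrary to Lemma 2.1.

Hence a minimizer of $f$ is reachable from $u$ in at most
$$M^{600kh}\le n^{1200k}\,2^{600k^2}$$
steps. Since $k=O(\lambda(d))$ and $k=O(\log n)$, this is $n^{O(\lambda(d))}$. $\square$

A simple case shows where the saving comes from. Let $Q$ be hard, of radius $3MT$. Suppose that for every hard $Q'\preceq Q$ of radius $T$, the family $\mathcal C(Q')$ contains all subsets of $V(Q)\setminus\sigma(Q')$ with at most $s$ elements. Then $M$ applications of Lemma 2.2 show that $\mathcal C(Q)$ contains all subsets of $V(Q)$ with at most $Ms$ elements. Fixing one element at a time would require $Ms$ applications. The potential $\Phi$ records this kind of growth even when only a small part of a typical set can be covered.

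## 3 Exchange algorithms for computing the projection

The projection methods are described by the columns they keep, whereas (D2) concerns the columns they leave out. We first translate part a) accordingly. This also removes the dependence on the number of columns.

**Proposition 3.1.** *Let $\mathcal S$ be a finite family of sets with at most $s$ elements each, where $s\ge2$. Let $f:\mathcal S\to\mathbb R$ and a set of arcs satisfy (D1). Suppose that whenever $f(S')<f(S)$, there is an arc $S\to S''$ with $S''\subseteq S\cup S'$. Then from every $S_0\in\mathcal S$ a minimizer of $f$ is reachable in $s^{O(\lambda(s))}$ steps.*

*Proof.* Let $S_*$ be a minimizer and put $E=S_0\cup S_*$. Take as states the sets $E\setminus S$ with $S\in\mathcal S$ and $S\subseteq E$, with the inherited values and arcs. The hypothesis becomes (D2). Apply part a) with $n=d=2s$. $\square$

Recall that a point $p$ in the cone generated by $a_j$ $(j\in S)$ equals $p_S$ if and only if
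$$a_j^T(p-y)\ge0\quad(j\in S),\qquad p^T(p-y)=0\tag{7}$$
(see [16], Lemma 2.1). The following is the algorithm of [16], with the entering column left free. The leaving rule is unchanged, and its ties may be broken in any fixed way.

---

**Algorithm 1** Projection by basis exchanges.

1. Start with a basis $B$ of $A$.
2. Solve the LCP (7) with $S=B$, obtaining $p_B=\sum_{i\in B}x_ia_i$ with $x\ge0$.
3. If there is no improving column, return $p_B$.
4. Choose an improving column $j$, and write $a_j=\sum_{i\in B}t_ia_i$.
5. Among the $i\in B$ with $t_i\ne0$, choose one maximizing $a_i^T(p_B-y)$.
6. Replace $B$ by $(B\setminus\{i\})\cup\{j\}$, and go to step 2.

---

The first statement of the next lemma is proved in [16] for the entering rule used there. We repeat the argument to show that any improving column will do.

**Lemma 3.1.** *Put $f(B)=\|p_B-y\|$. Every exchange of Algorithm 1 gives a basis with a smaller value of $f$. If $B,B'$ are bases and $f(B')<f(B)$, then $B'$ contains a column that is improving for $B$.*

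*Proof.* Put $q_i=a_i^T(p_B-y)$. By (7), $q_i\ge0$ and $x_iq_i=0$ for $i\in B$. Since $\sum_{i\in B}t_iq_i=q_j<0$, the leaving index has $q_i>0$, and hence $x_i=0$. As $t_i\ne0$, the new set is a basis. Its cone contains $p_B+\varepsilon a_j$ for every $\varepsilon>0$. For small $\varepsilon$ this point is nearer to $y$ than $p_B$.

If $B'$ contains no improving column, then (7) gives $p_B=p_{B\cup B'}$. In that case $f(B)\le f(B')$. $\square$

*Proof of part b) in Theorem 1.1.* Let $\mathcal S$ be the family of bases, with the possible exchanges as arcs. Entering a column of $B'$ gives a basis contained in $B\cup B'$. By Lemma 3.1, Proposition 3.1 applies with $s=r$. A minimizing basis has no improving column, so by (7) it yields $p_K(y)$. The number of LCPs solved is the number of exchanges plus one. $\square$

*Proof of part c) in Theorem 1.1.* Between major cycles, the Lawson–Hanson method holds a set $S$ of linearly independent columns such that the projection of $y$ onto their span has positive coefficients. This projection is $p_S$. A major cycle admits an improving column $j$ and ends with such a set contained in $S\cup\{j\}$, at a smaller distance from $y$ ([9], Chapter 23). The second statement of Lemma 3.1 holds for these sets with the same proof. Thus Proposition 3.1 applies with $s=r$.

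Wolfe's method finds the point of least norm in the convex hull of the $a_j$. It holds a *corral*: an affinely independent set $S$ whose affine hull has its least-norm point $x_S$ in the relative interior of the convex hull of $S$. A major cycle admits a point with $a_j^Tx_S<\|x_S\|^2$. It ends with a corral contained in $S\cup\{j\}$ whose least-norm point has smaller norm [17].

If a corral $S'$ contains no admissible point, then $x_{S'}^Tx_S\ge\|x_S\|^2$, so $\|x_{S'}\|\ge\|x_S\|$. Thus Proposition 3.1 applies with $f(S)=\|x_S\|$ and $s=r+1$.

In both methods no further major cycle is possible at a minimizer of $f$, so the method terminates there. $\square$

## 4 Remarks on the diameter of polyhedra

For polyhedra, the states are the sets of inequalities that are tight at the vertices.

*Proof of part d) in Theorem 1.1.* Write $\Pi=\{x\in\mathbb R^d:Gx\le b\}$ with $n$ inequalities, and let $f$ be the linear function.

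First suppose that exactly $d$ inequalities are tight at every vertex. Identify a vertex with this set of inequalities, and take the strictly decreasing edges as arcs. If $f(v)<f(u)$, then $u$ is not optimal on the face defined by $u\cap v$. Some edge of that face leaves $u$ in a decreasing direction. This edge is bounded, since $f$ is bounded below. Hence (D2) holds.

Let $u_0$ be the starting vertex and $u_*$ a minimizing vertex. Put $\sigma=u_0\cap u_*$, so that $|\sigma|\ge2d-n$. The sets $u\setminus\sigma$ with $u\supseteq\sigma$ form a descent system on
$$n-|\sigma|\le2(n-d)\le(n-d)^2$$
elements. Its states have at most $d$ elements, and one of them corresponds to $u_*$. Part a) gives the required path.

In the general case use the standard perturbation $b+(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$. For all sufficiently small $\varepsilon>0$ the perturbed system is nondegenerate. Its feasible bases do not depend on $\varepsilon$, and they are feasible for $\Pi$. An optimal basis of the perturbed system is dual feasible, so it is also optimal for $\Pi$. Applying this to a linear function uniquely minimized at the starting vertex, we see that this vertex is represented by a feasible basis of the perturbed system.

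Take a short decreasing path for $f$ from this basis, and let $\varepsilon\to0$. The edge directions do not depend on $\varepsilon$. So each edge either shrinks to a vertex or becomes a strictly decreasing edge of $\Pi$. The last vertex is optimal.

Finally, to join two given vertices, choose a linear function uniquely minimized at the second one. $\square$

The theorem also applies to the abstract form of the diameter problem studied in the Polymath 3 project (see [13]).

**Proposition 4.1.** *Let $\mathcal F_1,\dots,\mathcal F_L$ be disjoint nonempty families of subsets of an $n$-element set, where $n\ge2$. Suppose that for $i<j<m$, $u\in\mathcal F_i$ and $v\in\mathcal F_m$, some member of $\mathcal F_j$ contains $u\cap v$. Then $L\le1+n^{c\lambda(n)}$.*

*Proof.* Put $f=-i$ on $\mathcal F_i$, and draw all arcs from $\mathcal F_i$ to $\mathcal F_{i+1}$. This is a descent system. Every path from $\mathcal F_1$ to a minimizer has length $L-1$, so part a) applies. $\square$

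Our argument leaves the following questions open.

- Can entering columns achieving the bound of part b) be chosen in polynomial time per exchange? The potential $\Phi$ is defined through all states of a ball, and we have no efficient way to evaluate it.
- Can the factor $\sqrt{\log\log d}$ be removed? It comes from $\alpha=k^5$, which pays for the losses in Steps 1 and 3 of Proposition 2.1.
- Is a polynomial bound possible? For all descent systems, this would imply the polynomial Hirsch conjecture.

## 5 Conclusion

With a suitable choice of entering columns, the projection onto an $r$-dimensional finitely generated cone can be found through $r^{O(\sqrt{\log r\log\log r})}$ LCPs of dimension $r$, regardless of the number of generators. The proof uses only an exchange property that is shared by the methods of Ujvári, Lawson–Hanson and Wolfe and by the simplex method. For polyhedra it lowers the exponent in the Kalai–Kleitman bound from order $\log d$ to order $\sqrt{\log d\log\log d}$, both for the diameter and for shortest monotone paths.
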